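# A Short Proof of Polynomial Solvability for Variants of the Trust-Region Subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P\subseteq\mathbb R^n$ be a polyhedron given by $m$ inequalities. Bienstock and Michalka studied the nonconvex problem

$$\begin{array}{lll}\min & x^TQx+c^Tx&\\ \text{s.t.}&\|x-\mu_h\|\le r_h,&h\in S,\\ &\|x-\mu_h\|\ge r_h,&h\in K,\\ &x\in P.&\end{array}$$

For fixed $|S|$ and $|K|$, they showed that it can be solved to tolerance $\epsilon$ in polynomial time in two cases: when $S\ne\emptyset$ and polynomially many faces of $P$ meet the intersection of the balls indexed by $S$, and when $S=\emptyset$ and $m$ is fixed.

We give a short proof of both results, for rational data in the bit model. We write down a list of rational curves that contain nearly optimal feasible points, and search along each curve. The proof needs no diagonalization, no recursion and no separate treatment of singular multipliers. It also gives exactly feasible points, and it detects infeasible and unbounded instances.

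## 1 Introduction

A quadratic function, convex or not, can be minimized over a Euclidean ball to any tolerance in polynomial time. This is the trust-region subproblem [10]. Arbitrary linear side constraints make it NP-hard, but several special cases remain tractable. These include one linear constraint (Sturm and Zhang [16]), two parallel ones (Ye and Zhang [17], Burer and Anstreicher [7]), and any number whose hyperplanes do not meet in the feasible set (Burer and Yang [8]).

Bienstock and Michalka [5] placed these cases within the problem

$$\mathcal T:\qquad f^*=\inf\{f(x):x\in X\},$$

where

$$f(x)=x^TQx+c^Tx,\qquad g_h(x)=\|x-\mu_h\|^2-r_h^2,$$

$$X=\{x\in P:\ g_h(x)\le0\ (h\in S),\ \ g_h(x)\ge0\ (h\in K)\},$$

and $P=\{x\in\mathbb R^n:a_i^Tx\le b_i,\ 1\le i\le m\}$. The data are rational and have total bit length $L$. We take $Q$ symmetric and $r_h\ge0$.

Following [5], we call $(|S|,|K|)$ the *type* of the instance. A face of $P$, possibly $P$ itself, is *intersecting* if it meets

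$$\mathcal E=\{x\in\mathbb R^n:g_h(x)\le0\ (h\in S)\}.$$

Let $\mathcal F^*$ be the set of intersecting faces. When $S=\emptyset$, it consists of all nonempty faces. In every case $|\mathcal F^*|\le2^m$.

**Definition 1.1.** *Given $0<\epsilon<1$, an algorithm* **solves** *$\mathcal T$ if it correctly reports that $X=\emptyset$, or correctly reports that $f^*=-\infty$, or returns a point $\hat x\in X$ with real algebraic coordinates and $f(\hat x)\le f^*+\epsilon$.*

The point that we return can be rounded in polynomial time to a rational vector (Section A.1). This gives the $\epsilon$-feasible, $\epsilon$-optimal output required in [5]. We prove the two theorems of that paper in the following form.

**Theorem 1.** *Instances of $\mathcal T$ with $|S|\ge1$ can be solved in time*

$$4^{|S|+|K|}\,(1+|\mathcal F^*|)^2\cdot\mathrm{poly}(L,\log\epsilon^{-1}).\tag{1.1}$$

*The algorithm finds $\mathcal F^*$ itself. In particular, for each fixed type the time is polynomial in $n$, $m$, $|\mathcal F^*|$, $L$ and $\log\epsilon^{-1}$.*

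**Theorem 2.** *Instances of $\mathcal T$ with $S=\emptyset$ can also be solved in time (1.1). In particular, for fixed $|K|$ and fixed $m$ the time is polynomial in $n$, $L$ and $\log\epsilon^{-1}$.*

The polynomial in (1.1) does not depend on the type.

Section 2 compares the proof with earlier ones and credits the ideas that it borrows. Section 3 outlines the algorithm, and Section 4 proves both theorems. The Appendix contains a routine computation in one variable.

## 2 Background: earlier proofs and the hard case

Once the active constraints are known, an optimal solution is a stationary point of $f$ on a sphere or an affine subspace. It then satisfies a linear system whose matrix is a restriction of $Q+\lambda I$, for some multiplier $\lambda$. The difficulty is that this matrix may be singular, as in the "hard case" of trust-region methods [10]. The stationary points can then form a continuum, and one must decide whether any of them satisfies the remaining constraints.

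Bienstock and Michalka [5] address this directly. They diagonalize the objective on each subspace, and then distinguish the case with no active ball from three cases for the multiplier. Two of these four cases lead to feasibility problems, which are solved by recursion on the type. The third uses a path of optimal solutions, and the fourth an analysis of the secular equation.

Hsia and Sheu [12] treat type $(1,0)$ with fixed $m$ by induction on $m$. They use Martínez's theorem on local nonglobal minimizers [14] and a separate procedure for intersecting a sphere with a polyhedron. Beck and Pan [3] give a branch-and-bound method for $\mathcal T$ that rests on computing all local minimizers on a sphere. Bienstock [4] allows a fixed number of arbitrary quadratic constraints, one of them strictly convex. That proof calls on the general algorithms for quadratic systems of Barvinok [1] or of Grigoriev and Pasechnik [11].

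We use none of these results. For each active set, the matrix is singular for at most $n$ values of $\lambda$, and its kernels do not depend on $c$. One small change in $c$ therefore makes all the singular systems inconsistent, for all active sets at once. The remaining stationary points lie on rational curves. We search each curve in full, so we never need to classify the multipliers.

The ingredients have precedents.

- The enumeration of faces and active balls, and the search in Section 4.5, come from [5]. So does the reduction of several spheres to one sphere in an affine subspace, which is credited there to [16].
- Perturbation is a familiar remedy for the hard case. Carmon and Duchi [9] perturb the linear term at random, and Sakaue et al. [15] perturb degenerate instances with two quadratic constraints.
- Expressing stationary points as rational functions of a few parameters is central to [11]. That paper also uses the standard device of finding a generic vector by trying several points of a moment curve.
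- The auxiliary variable in (4.5) is a version of the lifting used by Burer [6].

Our contribution is the short proof obtained by combining these devices, and its extension to unbounded feasible sets in Section 4.3.

## 3 Basics

We assume that $\epsilon$ is a power of $1/2$. Unless otherwise indicated, "polynomial" means polynomial in $L$ and $\log\epsilon^{-1}$. A point of an affine subspace $H$ is *stationary on $H$* for a function if the gradient at that point is orthogonal to the directions of $H$.

Besides linear algebra, we use two standard algorithmic tools. The first is that linear programs, and convex quadratic programs with linear constraints, can be solved exactly in polynomial time when their data are rational [13]. The second is the isolation of real roots in one variable, which is stated in Section A.1.

A *curve* is a map $x(\lambda)=u(\lambda)/d(\lambda)$, where $u\in\mathbb Q[\lambda]^n$ and $0\ne d\in\mathbb Q[\lambda]$ are given by their lists of coefficients. Its *points* are its values at the real $\lambda$ with $d(\lambda)\ne0$. Constant curves are allowed.

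**Definition 3.1.** *A finite list of curves is* **$\epsilon$-complete** *if, for every $y\in X$, some curve in the list has a point $x\in X$ with $f(x)\le f(y)+\epsilon$.*

The algorithm builds such a list and minimizes $f$ over the feasible points of each curve. The second step is a problem in one variable.

**Lemma 3.2.** *Given a curve, let $v$ be the infimum of $f$ over its points in $X$, with $v=+\infty$ if there are none. In time polynomial in $L$, $\log\epsilon^{-1}$ and the size of the curve, we can decide whether $v$ is $+\infty$, $-\infty$ or finite. If it is finite, we can also compute a rational $\beta$ and an algebraic point $\hat x\in X$ with $f(\hat x)\le\beta\le v+\epsilon$.*

The proof, in Section A.1, cuts the real line into pieces on which feasibility is constant and the objective is monotone.

## 4 Main construction

Section 4.1 defines the curves. Sections 4.2 and 4.3 build an $\epsilon$-complete list for $S\ne\emptyset$ and $S=\emptyset$, respectively. We assume that $\mathcal F^*$ has been computed as in Section 4.5. If it is empty, then so is $X$, and the empty list will do. Otherwise put

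$$N=2^{|S|+|K|}\,|\mathcal F^*|.$$

Note that $\log N=O(L)$.

### 4.1 Preliminaries.

Let $\gamma(t)=(t,t^2,\dots,t^n)^T$. Fix a nonempty rational affine subspace $H\subseteq\mathbb R^n$, a point $\mu\in\mathbb Q^n$ and an exponent $\sigma\in\{0,1\}$. For real $t$ and $\lambda$ define

$$\Phi_{t,\lambda}(x)=f(x)+\lambda\|x-\mu\|^2+\lambda^\sigma\gamma(t)^Tx,$$

where $\lambda^0=1$ for all $\lambda$. Theorem 1 uses only $\sigma=0$.

Let $p$ be the orthogonal projection of $\mu$ onto $H$. Let the columns of $V$ be a rational basis of $H-p$, and put $M(\lambda)=V^T(Q+\lambda I)V$. Since $V^T(p-\mu)=0$, the point $p+Vz$ is stationary on $H$ for $\Phi_{t,\lambda}$ exactly when

$$2M(\lambda)z=-V^T\big(2Qp+c+\lambda^\sigma\gamma(t)\big).\tag{4.1}$$

The polynomial $\det M(\lambda)$ has degree $\dim H$ and leading coefficient $\det(V^TV)>0$. Where it does not vanish, the unique stationary point is

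$$x_t(\lambda)=p-\tfrac12VM(\lambda)^{-1}V^T\big(2Qp+c+\lambda^\sigma\gamma(t)\big).\tag{4.2}$$

If $H=\{p\}$, we set $x_t(\lambda)=p$. For rational $t$, Cramer's rule shows that $x_t$ is a curve whose numerators and denominator have degree at most $n$. Their coefficients can be found by interpolation, in time polynomial in the size of $Q,c,H,\mu$ and $t$.

Call $t$ *good* for $(H,\mu,\sigma)$ if, whenever $\lambda^\sigma\ne0$, every stationary point of $\Phi_{t,\lambda}$ on $H$ is a point of $x_t$.

**Lemma 4.1.** *All but at most $n^2$ values of $t$ are good for $(H,\mu,\sigma)$.*

*Proof.* We may assume $\dim H\ge1$. If $t$ is not good, then (4.1) has a solution for some real $\lambda$ with $\det M(\lambda)=0$ and $\lambda^\sigma\ne0$. There are at most $n$ such $\lambda$. For each of them fix a nonzero $\xi\in\ker M(\lambda)$, independently of $t$. Since $M(\lambda)$ is symmetric, multiplying (4.1) by $\xi^T$ gives

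$$(V\xi)^T(2Qp+c)+\lambda^\sigma(V\xi)^T\gamma(t)=0.$$

As $V\xi\ne0$, the left side is a nonconstant polynomial in $t$ of degree at most $n$. It therefore has at most $n$ roots. ∎

### 4.2 The case where $S$ is nonempty.

Choose $s\in S$ and let $R=1+\|\mu_s\|_1+nr_s$, so that $\|x\|_1\le R$ on $X$. Put

$$D=\Big\{\frac{j}{n^2N}\cdot\frac{\epsilon}{2R}\ :\ j=0,1,\dots,n^2N\Big\}.$$

Every $t\in D$ lies in $[0,1]$, so

$$|\gamma(t)^Tx|\le t\|x\|_1\le\epsilon/2\qquad(t\in D,\ x\in X).\tag{4.3}$$

For each of the $N$ pairs $(F,T)$ with $F\in\mathcal F^*$ and $T\subseteq S\cup K$, define

$$H=\{x\in\operatorname{aff}F:\ g_i(x)=g_j(x)\text{ for all }i,j\in T\}.\tag{4.4}$$

The differences $g_i-g_j$ are affine functions, so $H$ is a rational affine subspace. Skip the pair if $H$ is empty. Otherwise choose one index $h\in T$ and let $\mu=\mu_h$, or let $\mu=0$ if $T=\emptyset$. With $\sigma=0$, put in the list the constant curve $p$ and the curves $x_t$ for $t\in D$.

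**Lemma 4.2.** *This list of $O(n^2N^2)$ curves is $\epsilon$-complete.*

*Proof.* Assume $X\ne\emptyset$. Since $|D|>n^2N$, Lemma 4.1 gives a $t\in D$ that is good for all pairs at once. Let $x$ minimize $f_t(w)=f(w)+\gamma(t)^Tw$ over the compact set $X$. By (4.3), $f(x)\le f(y)+\epsilon$ for every $y\in X$. It remains to show that $x$ lies on a listed curve.

Let $F$ be the face of $P$ that has $x$ in its relative interior, and let $T=\{i\in S\cup K:g_i(x)=0\}$. Then $F\in\mathcal F^*$, because $x\in\mathcal E$. Take $H$, $\mu$ and $p$ for this pair, and note that $x\in H$.

Every $w\in H$ that is close enough to $x$ and satisfies $\|w-\mu\|=\|x-\mu\|$ is feasible. Indeed:

- $w\in F$, because $x$ is in the relative interior of $F$;
- for $i\in T$ we have $g_i(w)=g_h(w)=g_h(x)=0$, where $h$ is the chosen index;
- for $i\notin T$, the function $g_i$ keeps its strict sign near $x$.

Thus $x$ is a local minimizer of $f_t$ on $H$ subject to the single equation $\|w-\mu\|^2=\|x-\mu\|^2$. The gradient of this constraint along $H$, at $x$, is $2(x-p)$.

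If $x=p$, then $x$ lies on a listed constant curve. Otherwise the Lagrange multiplier rule gives a real $\lambda$ such that $x$ is stationary on $H$ for $\Phi_{t,\lambda}$. Since $t$ is good, $x$ is a point of $x_t$. ∎

The algorithm does not have to recognize a good $t$, because it tries every member of $D$.

### 4.3 The case where $S$ is empty.

Let $\rho=1+\sum_{h\in K}(\|\mu_h\|_1+r_h)$. If $\|x\|>\rho$, then $g_h(x)>0$ for all $h\in K$. The list has two parts.

1. Add the constraint $\|x\|\le\rho$. This gives an instance of type $(1,|K|)$ with at most $|\mathcal F^*|$ intersecting faces. Take the $(\epsilon/2)$-complete list that Section 4.2 provides for it.
2. For each $F\in\mathcal F^*$, take the curves $x_t$ with $H=\operatorname{aff}F$, $\mu=0$, $\sigma=1$ and $t=0,1,\dots,n^2|\mathcal F^*|$.

**Lemma 4.3.** *This list of $O(n^2N^2)$ curves is $\epsilon$-complete.*

*Proof.* By Lemma 4.1, some $t$ in part 2 is good for all faces at once. Put $q(x)=\|x\|^2+\gamma(t)^Tx$, so that $\Phi_{t,\lambda}=f+\lambda q$.

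Given $y\in X$, let $\delta=(\epsilon/2)e^{-q(y)}$. The function $f+\delta e^q$ tends to $+\infty$ as $\|x\|\to\infty$, so it has a minimizer $x$ on the closed set $X$. Comparing $x$ with $y$ gives $f(x)\le f(y)+\epsilon/2$.

If $\|x\|\le\rho$, then a curve in part 1 has a feasible point of value at most $f(x)+\epsilon/2\le f(y)+\epsilon$.

Otherwise no $g_h$ vanishes at $x$. Let $F$ be the face that has $x$ in its relative interior. Then $x$ is a local minimizer of $f+\delta e^q$ on $\operatorname{aff}F$. The gradient of this function at $x$ is $\nabla f(x)+\lambda\nabla q(x)$, where $\lambda=\delta e^{q(x)}>0$. Hence $x$ is stationary on $\operatorname{aff}F$ for $\Phi_{t,\lambda}$. Since $t$ is good and $\lambda\ne0$, it is a point of $x_t$. ∎

The number $\delta$ and the exponential occur only in the analysis. We have not assumed that $f^*$ is finite or attained.

### 4.4 Summary.

*Proof of Theorems 1 and 2.* Build the list of Section 4.2 or 4.3, and apply Lemma 3.2 to each curve. Let $v^*$ be the least of the resulting infima. Because the list is $\epsilon$-complete,

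$$f^*\le v^*\le f^*+\epsilon,$$

and this also holds when $f^*=\pm\infty$. So $X=\emptyset$ exactly when $v^*=+\infty$, and the problem is unbounded exactly when $v^*=-\infty$.

In the remaining case, return the point $\hat x$ whose bound $\beta$ is smallest. It is feasible, and $f(\hat x)\le v^*+\epsilon\le f^*+2\epsilon$. Running the algorithm with $\epsilon/2$ gives the tolerance of Definition 1.1.

There are $O(n^2N^2)$ curves. Each has polynomial size and is built and searched in polynomial time. Together with Section 4.5, this gives (1.1). ∎

### 4.5 Listing the intersecting faces.

Represent a nonempty face $F$ by the set of inequalities of $P$ that are tight on all of $F$. Linear programming tests whether a face is empty and finds this set. The corresponding equations define $\operatorname{aff}F$.

If $S=\emptyset$, every nonempty face is intersecting. If $S\ne\emptyset$, a nonempty face $F$ is intersecting exactly when $\min_{x\in F}\max_{h\in S}g_h(x)\le0$. This minimum equals

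$$\min\big\{\|x\|^2+\tau\ :\ x\in F,\ \ \tau\ge g_h(x)-\|x\|^2\ \ (h\in S)\big\}.\tag{4.5}$$

Each $g_h(x)-\|x\|^2$ is affine. So (4.5) is a convex quadratic program with linear constraints, and the test can be done exactly in polynomial time.

Start by recording $P$, if it is intersecting. For each recorded face $F$ and each $i\le m$, test $F\cap\{x:a_i^Tx=b_i\}$, and record it if it is intersecting and new.

Any $G\in\mathcal F^*$ is obtained from $P$ by imposing its tight inequalities as equations, one at a time. Every intermediate face contains $G$ and is therefore intersecting. Hence the search records all of $\mathcal F^*$, after at most $1+m|\mathcal F^*|$ tests.

## References

[1] A. I. Barvinok, Feasibility testing for systems of real quadratic equations, *Discrete Comput. Geom.* **10** (1993), pp. 1–13.

[2] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer (2006).

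[3] A. Beck and D. Pan, A branch and bound algorithm for nonconvex quadratic optimization with ball and linear constraints, *J. Global Optim.* **69** (2017), pp. 309–342.

[4] D. Bienstock, A note on polynomial solvability of the CDT problem, *SIAM J. Optim.* **26** (2016), pp. 488–498.

[5] D. Bienstock and A. Michalka, Polynomial solvability of variants of the trust-region subproblem, *Proc. 25th ACM-SIAM Symposium on Discrete Algorithms* (2014), pp. 380–390.

[6] S. Burer, A slightly lifted convex relaxation for nonconvex quadratic programming with ball constraints, arXiv:2303.01624 (2023).

[7] S. Burer and K. M. Anstreicher, Second-order-cone constraints for extended trust-region subproblems, *SIAM J. Optim.* **23** (2013), pp. 432–451.

[8] S. Burer and B. Yang, The trust region subproblem with non-intersecting linear constraints, *Math. Programming* **149** (2015), pp. 253–264.

[9] Y. Carmon and J. C. Duchi, Gradient descent efficiently finds the cubic-regularized non-convex Newton step, arXiv:1612.00547 (2016).

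[10] A. R. Conn, N. I. M. Gould and Ph. L. Toint, *Trust-Region Methods*, SIAM (2000).

[11] D. Grigoriev and D. V. Pasechnik, Polynomial-time computing over quadratic maps I: sampling in real algebraic sets, *Comput. Complexity* **14** (2005), pp. 20–52.

[12] Y. Hsia and R.-L. Sheu, Trust region subproblem with a fixed number of additional linear inequality constraints has polynomial complexity, arXiv:1312.1398 (2013).

[13] M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan, The polynomial solvability of convex quadratic programming, *USSR Comput. Math. Math. Phys.* **20** (1980), no. 5, pp. 223–228.

[14] J. M. Martínez, Local minimizers of quadratic functions on Euclidean balls and spheres, *SIAM J. Optim.* **4** (1994), pp. 159–176.

[15] S. Sakaue, Y. Nakatsukasa, A. Takeda and S. Iwata, Solving generalized CDT problems via two-parameter eigenvalues, *SIAM J. Optim.* **26** (2016), pp. 1669–1694.

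[16] J. F. Sturm and S. Zhang, On cones of nonnegative quadratic functions, *Math. Oper. Res.* **28** (2003), pp. 246–267.

[17] Y. Ye and S. Zhang, New results on quadratic minimization, *SIAM J. Optim.* **14** (2003), pp. 245–267.

## A Appendix – proofs

### A.1 Searching along a curve

Consider a finite family of polynomials in $\mathbb Q[\lambda]$. The real roots of its nonzero members divide $\mathbb R$ into *cells*: the roots themselves, and the remaining open intervals. A root is represented by a polynomial and an isolating interval. The following tasks take time polynomial in the size of their input [2, Chapter 10].

(a) List the cells in order, with a sample point in each, and find the sign of every member of the family on every cell.

(b) Given a sample point, a rational function over $\mathbb Q$ whose denominator does not vanish there, and $\ell$ in unary, approximate the value of the function to within $2^{-\ell}$.

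Task (b) is done by bisecting the isolating interval. By the usual root bounds, the sample point has modulus at most $2^{\mathrm{poly}}$ and lies at distance at least $2^{-\mathrm{poly}}$ from every complex zero of the denominator. Polynomially many bisections therefore suffice.

*Proof of Lemma 3.2.* Let $x(\lambda)=u(\lambda)/d(\lambda)$ and $\varphi(\lambda)=f(x(\lambda))$. Apply (a) to the polynomials

$$d,\qquad d^2\,\big(a_i^Tx(\lambda)-b_i\big)\ \ (i\le m),\qquad d^2\,g_h(x(\lambda))\ \ (h\in S\cup K),\qquad d^3\varphi'.$$

Their signs on a cell determine whether $x(\lambda)$ is defined and belongs to $X$ there. Call the cell *feasible* if it does. If no cell is feasible, then $v=+\infty$.

On each feasible interval $\varphi$ is monotone. Hence $v$ is the least among the values of $\varphi$ at feasible roots and its one-sided limits at the ends of feasible intervals. To find these limits, write $\varphi$ in lowest terms. At a finite endpoint where the denominator is nonzero, the limit is the value of the reduced fraction. Where the denominator vanishes, the limit is infinite, and the direction of monotonicity gives its sign. At $\pm\infty$, the leading terms give the limit.

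We can therefore decide whether $v=-\infty$. If $v$ is finite, we use (b) to compute a rational $\beta$ with $v<\beta\le v+\epsilon$. Now add $d^2(\varphi-\beta)$ to the family and apply (a) again. Since $\beta>v$, some feasible cell has $\varphi\le\beta$. Take its sample point $\hat\lambda$ and return $\hat x=x(\hat\lambda)$. ∎

**Remark (rational output).** By (b), the coordinates of $\hat x$ have modulus at most $2^{\mathrm{poly}}$ and can be computed to polynomially many bits in polynomial time. The objective and the constraint functions have degree at most two. So polynomially many bits give a rational vector, within distance $\epsilon$ of $\hat x$, at which each of these functions differs by at most $\epsilon$ from its value at $\hat x$. After halving $\epsilon$ once more, this vector is $\epsilon$-feasible and $\epsilon$-optimal.
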